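\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Llin}{L_{\mathrm{lin}}}
\newcommand{\Lapp}{L_{\mathrm{approx}}}
\newcommand{\Lbay}{L_{\mathrm{Bayes}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Law for the Look-back Horizon\\ in Federated Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much history a shared forecaster should read is a basic design question in federated learning. For clients whose series combine autoregression, seasonality and trend, Tang et al.\ (2025) propose the shortest window at which the Bayesian loss saturates. We show that this loss never reaches its floor, and we determine the optimal horizon of federated least squares, including the leading constant. With $n$ overlapping training windows, the excess loss at horizon $H$ is $A/H+BH/n$ up to a vanishing relative error, simultaneously for all large $H\le n/\log^3 n$. The constants are explicit: $A$ counts the frequencies present in the federation, each weighted by its squared multiplicity, and $B$ reflects the heterogeneity of the clients' noise spectra. The optimal horizon is therefore asymptotic to $\sqrt{An/B}$. Averaging the clients' own optimal horizons does not attain the optimum, but a rule that needs one round of communication does. Finally, we prove that a ridge penalty on distant lags removes the term $BH/n$ and lowers the excess loss from order $n^{-1/2}$ to $O(\log^4 n/n)$. The results allow multi-step forecasts and client-specific dynamics, and assume nothing about the shape of the loss curve.
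\end{abstract}

\section{Introduction}

A model for time series forecasting (TSF) maps the last $H$ observations to the next $S$. The look-back horizon $H$ determines both how much the model can see and how much it has to learn. In federated learning one horizon must serve clients with different cycles, trends and short-term dynamics.

Shi et al.~\cite{shi} studied this choice by splitting the loss into a Bayesian part and an approximation part. Tang et al.~\cite{tang} carried the split to federated data from a synthetic data generator (SDG) with autoregressive (AR), seasonal and trend components. Their main result, Theorem~4, assumes inequalities on the increments of the two parts. It concludes that the total loss is unimodal and is smallest where the Bayesian part saturates. They identify this point with the larger of the AR memory and a seasonal coverage length, and let the server take a trimmed mean over clients.

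That theorem leaves the problem open. Its hypotheses are not established for any training procedure, and they are too weak for its conclusion (Remark~\ref{rem:gap}). The resulting horizon also ignores the sample size. We show that any such horizon leaves an excess loss bounded away from zero, for every predictor, linear or not.

In this paper we keep the data model and the federated squared loss, fix the learner to be a shared linear forecaster, and compute its loss curve. Our contributions are the following.
\begin{itemize}
\item We prove two-sided expansions of the irreducible loss and the approximation loss, with exact constants, directly from the SDG (Theorems~\ref{thm:bias} and~\ref{thm:var}).
\item We determine the optimal horizon and the optimal loss (Theorem~\ref{thm:main}, the main result), and give a data-driven federated rule that attains this loss (Theorem~\ref{thm:select}).
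\item We show that penalizing distant lags matches the best linear forecaster up to horizons nearly proportional to the sample size (Theorem~\ref{thm:ridge}).
\end{itemize}

\section{Related Work}

\subsection{Horizon Selection and Finite-Past Prediction}

Sharp order selection for autoregressions goes back to Shibata~\cite{shibata}, whose scheme of a uniform loss expansion followed by an efficient selector we follow. It has been extended to multi-step prediction~\cite{bhansali}, same-realization prediction~\cite{ingwei} and more general dependence~\cite{jirak}. These works treat one stationary series with a spectral density, which excludes sinusoids and trends. The theorems of \cite{shibata,ingwei} also require orders $o(\sqrt n)$, so they stop short of the optimum found here.

The closest classical work is that of Mackisack and Poskitt~\cite{mp89,mp90}, who fit autoregressions of growing order to a single noisy sinusoidal series and study the orders chosen by standard criteria. We do not claim the square-root order as new in that special case. Power laws for the horizon also arise in \cite{shi} from a postulated spectrum. At the population level, corrections of order $1/H$ due to spectral atoms are known from orthogonal polynomials~\cite{wong}, and Park and Tu~\cite{park} prove inverse-context bounds for general hidden Markov models, leaving finite samples open. Our computation of $A$ uses Grenander's asymptotics for polynomial and trigonometric regression~\cite{grenander}. What we add is a sharp expansion for the \emph{trained} forecaster that holds far beyond $H=\sqrt n$, with trends, multi-step targets and heterogeneous clients.

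\subsection{Forecasting Across Multiple Series}

Models shared across series are known to need longer windows than local ones~\cite{montero,butera}. Corollary~\ref{cor:fed} gives the exact factor in our setting. For $K$ series of length $N$ with deterministic components and AR noise, SAMoSSA~\cite{samossa} has forecasting error $\tilde O(1/N+1/\sqrt{KN})$, which is $\tilde O(n^{-1/2})$ for fixed $K$. Theorem~\ref{thm:ridge} gives $\tilde O(1/n)$. The two benchmarks coincide when the clients share an AR polynomial or are fitted separately, although \cite{samossa} allows more general signals and noise and tests on the same realization. In white noise, rates near $1/n$ are known for filters with Fourier-domain constraints, uniformly over the frequencies~\cite{ostrovskii}. Our bound lacks that uniformity, but it covers unknown client-specific AR noise and identifies the leading constant.

\section{Preliminary}

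\subsection{Time Series Forecasting in Federated Learning}

Client $k\in\{1,\dots,K\}$ holds the overlapping windows and targets
\[
X_{k,t}=(x_{k,t},\dots,x_{k,t-H+1})^\top,\qquad
Y_{k,t}=(x_{k,t+1},\dots,x_{k,t+S})^\top,\qquad 1\le t\le n_k .
\]
Let $n=\sum_k n_k$ and assume $n_k\ge c_0n$ for some $c_0>0$. Given weights $\pi_k>0$ that sum to one, write
\[
\av{y}=\sum_{k=1}^K\frac{\pi_k}{n_k}\sum_{t=1}^{n_k}y_{k,t}.
\]
The training loss and the population loss of $W\in\R^{H\times S}$ are
\[
\hat L(W)=\av{\|Y-W^\top X\|^2},\qquad L(W)=\E\,\hat L(W).
\]
The server computes the minimizer $\hat W_H$ of $\hat L$ from the clients' Gram matrices. Several popular TSF architectures essentially reduce to such a regression~\cite{toner}. Our object of study is the random curve $L(H):=L(\hat W_H)$, the loss of the trained model on fresh noise. We also write $\hat L(H):=\hat L(\hat W_H)$.

\subsection{Synthetic Data Generator}

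As in \cite{tang}, let
\begin{equation}\label{eq:sdg}
x_{k,t}=\sum_{i=1}^{p}\phi_{k,i}x_{k,t-i}+d_{k,t}+\sigma_k\epsilon_{k,t},\qquad
d_{k,t}=\sum_j a_{j,k}\sin\Big(\frac{2\pi t}{\tau_{j,k}}+\theta_{j,k}\Big)+\beta_kt+\mu_k .
\end{equation}
The sum over $j$ is finite, the $\epsilon_{k,t}$ are independent standard Gaussians, $\sigma_k>0$, and $\phi_k(z)=1-\sum_i\phi_{k,i}z^i$ has no zero in $|z|\le1$. Affine feature skew preserves this form. For a channel-independent model, features with independent noise count as separate clients.

We take the steady-state solution $x_k=s_k+u_k$. Here $u_k$ is a centered stationary Gaussian process with spectral density $f_k(\theta)=\sigma_k^2/|\phi_k(e^{i\theta})|^2$. The signal is deterministic, with the same frequencies and degrees as $d_k$:
\[
s_{k,t}=\sum_{\omega\in\Omega}P_{k,\omega}(t)e^{-i\omega t}.
\]
The $P_{k,\omega}$ are polynomials, and $\Omega\subset\R/2\pi\mathbb Z$ is the set of frequencies present at some client. We assume $\Omega\neq\emptyset$ and put
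\[
m_\omega=1+\max_k\deg P_{k,\omega},\qquad r=\sum_\omega m_\omega,\qquad \kappa=\sum_\omega m_\omega^2 .
\]
If the federation has $J$ distinct periods, all above $2$, and some slope is nonzero, then $\kappa=2J+4$. Apart from Proposition~\ref{prop:nosat}, our proofs allow polynomials of any degree.

\subsection{Pooled Spectrum}

Write $\int$ for the average over $\theta\in[-\pi,\pi]$. The pooled density $f=\sum_k\pi_kf_k$ is even, positive and analytic. Splitting the Fourier series of $\log f$ gives $f=\sigma^2|\psi(e^{i\theta})|^2$, where $\psi(z)=\sum_{j\ge0}\psi_jz^j$ has real coefficients, $\psi_0=1$, and $\psi$ is analytic and zero-free on a disc of radius larger than one. Let $\psi_{<h}(z)=\sum_{j<h}\psi_jz^j$, $q_h=\sigma^2|\psi_{<h}(e^{i\theta})|^2$ and $q=\sum_{h=1}^Sq_h$. Define
\begin{equation}\label{eq:const}
L_\infty=\int q,\qquad
A=\sum_{\omega\in\Omega}m_\omega^2\,q(\omega),\qquad
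B=\sum_{k=1}^K\frac{n\pi_k^2}{n_k}\int q\,\Big(\frac{f_k}{f}\Big)^2 .
\end{equation}
Since $q\ge q_1=\sigma^2$, both $A$ and $B$ are bounded above and away from zero. If the clients share an AR polynomial, $L_\infty$ is the loss of an oracle that knows all parameters and the whole past. In general it is the floor for shared linear forecasters.

\paragraph{Conventions.} The model parameters, $K$, $S$, the weights and $c_0$ are fixed, and $n$ is large. The constants $c,C,H_0>0$, $\rho\in(0,1)$ and those in $O(\cdot)$ depend only on the fixed quantities, never on $n$ or $H$. ``With high probability'' (w.h.p.) means with probability at least $1-1/n$. We set
\[
H_{\max}=n/\log^3n,\qquad \varepsilon_H=\sqrt{H/n}\,\log n,
\]
so that $\varepsilon_H\le(\log n)^{-1/2}$ for $H\le H_{\max}$.

\section{Loss Analysis}

\subsection{Overall Loss Analysis}

Let $\Llin(H)=\min_{W\in\R^{H\times S}}L(W)$, which is nonincreasing in $H$. We write
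\[
L(H)=\Llin(H)+\Lapp(H).
\]
The first term is irreducible for our model class and plays the role of the Bayesian loss. The second is the nonnegative cost of training on finite data.

\subsection{Bayesian (Irreducible) Loss}

\begin{theorem}[Irreducible Loss]\label{thm:bias}
For all $H\ge H_0$, \ $\Llin(H)=L_\infty+A/H+O(H^{-2})$.
\end{theorem}

The proof is in Appendix~A. Covering one full period does not end the gain from a longer window, because each further cycle averages out more noise. For $S=1$, a period costs $2\sigma^2/H$ and a linear trend costs $4\sigma^2/H$, whatever their amplitudes.

Nonlinear predictors do not reach the floor either. Let $\Lbay^{(k)}(H)$ be the smallest loss on client $k$ among all measurable functions of the window.

\begin{proposition}[No Saturation]\label{prop:nosat}
If $S=1$ and $d_k$ is not constant, then $\Lbay^{(k)}(H)\ge\sigma_k^2+ce^{-CH}$ for all $H$.
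\end{proposition}

This is also proved in Appendix~A. A horizon that does not grow with $n$ therefore keeps every learner a fixed distance above $\sigma_k^2$.

\subsection{Approximation Loss}

\begin{theorem}[Approximation Loss]\label{thm:var}
W.h.p., simultaneously for all $H_0\le H\le H_{\max}$,
\[
\Big|\Lapp(H)-\frac{BH}{n}\Big|\le C\,\frac{\varepsilon_HH+\sqrt H\log n+\log^2n}{n}.
\]
\end{theorem}

The proof is in Appendix~B.

\begin{remark}
An effective sample size of $n/H$, as used in \cite{shi,tang}, would suggest a cost of order $H^2/n$ for $H$ coefficients. The true order is $H/n$. Heterogeneity enters through the constant: if $\pi_k=n_k/n$, then $B=L_\infty+\sum_k\pi_k\int q\,(f_k/f-1)^2$.
\end{remark}

\section{Optimal Horizon $H$}

\subsection{Bayesian--Approximation Loss Dynamics}

Let $F(H)=A/H+BH/n$ and $H^\circ=\sqrt{An/B}$, so that
\begin{equation}\label{eq:F}
F(H)=\sqrt{AB/n}\,\big(H/H^\circ+H^\circ/H\big).
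\end{equation}

\begin{theorem}[Optimal Horizon]\label{thm:main}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] For all $H_0\le H\le H_{\max}$,
\[
L(H)-L_\infty=\Big(\frac AH+\frac{BH}n\Big)\big(1+O(H^{-1}+\varepsilon_H)\big).
\]
\item[(ii)] Every minimizer $H^*$ of $L(H)$ over $1\le H\le H_{\max}$ satisfies
\[
H^*=\sqrt{\frac{An}{B}}\,\big(1+O(n^{-1/8}\log^{1/2}n)\big),\qquad
L(H^*)-L_\infty=2\sqrt{\frac{AB}{n}}\,\big(1+O(n^{-1/4}\log n)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $F(H)\ge c\max\{1/H,\,H/n,\,n^{-1/2}\}$. The three error terms of Theorem~\ref{thm:var} equal $\varepsilon_HH/n$, $\varepsilon_Hn^{-1/2}$ and $\varepsilon_H^2/H$, so each is $O(\varepsilon_HF(H))$. The error in Theorem~\ref{thm:bias} is $O(F(H)/H)$. This proves (i).

Enlarge $H_0$ so that the relative error in (i) is at most $1/2$. At $\lceil H^\circ\rceil$ the excess loss is $O(n^{-1/2})$. For $H<H_0$ it is at least $\Llin(H_0)-L_\infty\ge c$. Hence $H^*\ge H_0$ and $F(H^*)=O(n^{-1/2})$, which forces $H^*\asymp\sqrt n$. In that range the relative error in (i) is $O(\eta)$ with $\eta=n^{-1/4}\log n$. Comparing $H^*$ with $\lceil H^\circ\rceil$ through \eqref{eq:F} gives $y+1/y\le2+O(\eta)$ for $y=H^*/H^\circ$. Thus $y=1+O(\sqrt\eta)$, and both claims follow.
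\end{proof}

The curve $L$ is close to the unimodal curve $L_\infty+F$. This cannot be strengthened to exact unimodality.

\begin{proposition}[Many Local Minima]\label{prop:local}
Let $K=S=1$, let $n$ be even, and let $x_t=\sqrt2\sin(\pi t/2+\pi/4)+\epsilon_t$. For each fixed $j\ge1$, the probability that $H=2j$ is a strict local minimum of $L$ tends to one.
\end{proposition}

The proof is in Appendix~C.

\begin{remark}\label{rem:gap}
Write $\Delta$ for the forward difference. Theorem~4 of \cite{tang} defines $H^*(\delta)$ as the first $H$ with $|\Delta\Lbay(H)|\le\delta$. It assumes $\Delta\Lbay\le-\delta$ before this point and $\Delta\Lapp\ge\delta$ from it on. Nothing bounds $\Delta\Lapp$ from above before $H^*(\delta)$. For example, $\delta=1$, $\Lbay=(2,0,0,\dots)$ and $\Lapp(H)=3H$ meet the hypotheses with $H^*(\delta)=2$, yet the total loss $(5,6,9,\dots)$ is smallest at $H=1$.
\end{remark}

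\subsection{Federated Horizon Aggregation}

Let $\kappa_k$ and $H_k^*$ be the values of $\kappa$ and $H^*$ for client $k$ trained alone.

\begin{corollary}[Cost of Averaging Horizons]\label{cor:fed}
Let $S=1$, $f_1=\dots=f_K$, $\pi_k=n_k/n=1/K$ and $\kappa_1=\dots=\kappa_K>0$. Then, in probability,
\[
H^*\sim\sqrt{\kappa n},\qquad H^*/H_k^*\to\vartheta:=\sqrt{K\kappa/\kappa_1}\in[\sqrt K,K].
\]
At any horizon between $\min_kH_k^*$ and $\max_kH_k^*$, such as a rounded trimmed mean, the server's excess loss is asymptotically $(\vartheta+1/\vartheta)/2$ times the optimal one.
\end{corollary}

\begin{proof}
Here $A=\sigma^2\kappa$, $B=\sigma^2$ and $\kappa_1\le\kappa\le K\kappa_1$. Apply Theorem~\ref{thm:main} to the federation and to each client, and use \eqref{eq:F}.
\end{proof}

Identical signals give $\vartheta=\sqrt K$, and disjoint frequency sets give $\vartheta=K$. The server should therefore aggregate Gram matrices and choose the horizon itself. Following the slope heuristic of Birg\'e and Massart~\cite{birge}, we estimate $B/n$ from the decline of the training loss at long horizons. Put $H_1=\lceil n^{3/5}\rceil$ and
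\[
\hat b=\frac{\hat L(H_1)-\hat L(2H_1)}{H_1},\qquad
\hat H\in\arg\min_{1\le H\le H_1}\big\{\hat L(H)+2\hat bH\big\}.
\]
Each client sends one matrix, the Gram matrix of $(X,Y)$ at horizon $2H_1$. The rule uses no period, AR order or noise level.

\begin{theorem}[Adaptive Federated Horizon]\label{thm:select}
W.h.p., $L(\hat H)-L_\infty=2\sqrt{AB/n}\,\big(1+O(n^{-1/5}\log n)\big)$.
\end{theorem}

\subsection{Long Horizons Under Regularization}

By Theorem~\ref{thm:main}, no horizon up to $H_{\max}$ takes least squares below order $n^{-1/2}$. Shrinking distant lags, an old device in Bayesian forecasting~\cite{litterman}, does. Let $\Pi$ be the projection of $\R^H$ that sets the $\ell=\lceil\log^2n\rceil$ most recent lags to zero, with $\Pi=0$ if $H\le\ell$. Define
\[
\tilde W_H=\arg\min_W\big\{\hat L(W)+\lambda\|\Pi W\|_F^2\big\},\qquad\lambda=(H^3/n)^{1/4}.
\]

\begin{theorem}[Regularized Forecaster]\label{thm:ridge}
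W.h.p., for all $H_0\le H\le n/\log^4n$,
\[
L(\tilde W_H)-L_\infty=\frac AH+O\Big(\frac1{H^2}+\frac{\log^2n}{\sqrt{nH}}\Big).
\]
In particular, the excess loss is $(1+o(1))A/H$ when $1\ll H\ll n/\log^4n$, and it is $O(\log^4n/n)$ at $H=\lfloor n/\log^4n\rfloor$.
\end{theorem}

Theorems~\ref{thm:select} and~\ref{thm:ridge} are proved in Appendix~C.

\section{Discussion and Conclusion}

\subsection{Limitation and Discussion}

Our sharp results concern linear forecasters without an intercept. They do not cover the general piecewise-affine models discussed in \cite{tang}, for which we have only Proposition~\ref{prop:nosat}. Some learner has to be specified, since Theorems~\ref{thm:main} and~\ref{thm:ridge} give very different horizons on the same data.

We keep $K$ and $S$ fixed, assume Gaussian noise, and do not treat horizons above $H_{\max}$. The error constants deteriorate for weak amplitudes, close frequencies and AR roots near the unit circle, so the asymptotic regime may require large $n$. We report no experiments. The loss is measured on fresh noise at the training time stamps. Remark~\ref{rem:future} extends the expansions to future time stamps, but same-realization prediction is not treated.

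\subsection{Conclusion}

Under the SDG, the optimal horizon of federated least squares is asymptotic to $\sqrt{An/B}$. It grows with the pooled sample size and with the number of distinct cycles in the federation, and the server can attain the optimal loss in one round. With a penalty on distant lags, much longer windows remain useful and the excess loss falls to order $1/n$ up to logarithms.

\section*{Appendix}

All losses and estimators separate over the $S$ columns of $W$. We therefore fix a lead $h\le S$, write $L_h$ and $\hat L_h$ for its losses, and sum over $h$ at the end. Let $L_{\infty,h},A_h,B_h$ be given by \eqref{eq:const} with $q_h$ in place of $q$. For $M\succeq0$ write $\|v\|_M^2=v^*Mv$. Unmarked norms are Euclidean or operator norms.

\subsection*{Appendix A: Irreducible Loss}

Identify a real filter $w=(w_l)_{l\ge0}$ with $w(z)=\sum_lw_lz^l$, where $z=e^{i\theta}$ inside integrals. Its residual on a sequence $y$ is $R_t(w;y)=y_{t+h}-\sum_lw_ly_{t-l}$. Put $Q(w)=\av{R(w;s)^2}$, and define $a$ and $w^\infty$ by
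\[
a=\psi_{<h}/\psi=1-z^hw^\infty .
\]
Then $|w_l^\infty|\le C\rho^l$ and $|a|^2f=q_h$. For $l\ge0$,
\begin{equation}\label{eq:orth}
\int f\,a\,\overline{z^{h+l}}=\sigma^2\int\psi_{<h}\,\overline{z^{h+l}\psi}=0 .
\end{equation}
Since $L_h(w)=\int|1-z^hw|^2f+Q(w)$, it follows that
\begin{equation}\label{eq:pyth}
L_h(w)=L_{\infty,h}+\int|w-w^\infty|^2f+Q(w).
\end{equation}

Split each window as $X=V+U$, its signal and noise parts. Let $T(\zeta)$ be the $H\times H$ Toeplitz matrix with symbol $\zeta$, and put
\[
T=T(f),\qquad D=\av{VV^\top},\qquad G=\E\av{XX^\top}=T+D .
\]
The eigenvalues of $T$ lie in $[\min f,\max f]$. Let $E$ be the $H\times r$ matrix with entries $(l/H)^je^{-i\omega l}$, with rows indexed by $0\le l<H$ and columns by the pairs $(\omega,j)$, $0\le j<m_\omega$. Every $V_{k,t}$ lies in the range of $E$, so $D$ has rank at most $r$. Let $w_H$ minimize $L_h$ over $\R^H$. Then $L_h(w)-L_h(w_H)=\|w-w_H\|_G^2$ for $w\in\R^H$.

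\begin{lemma}[Signal Residual]\label{lem:signal}
Define $M(w)\in\mathbb C^r$ by $M_{\omega,j}(w)=\sum_lw_ll^je^{i\omega l}-(-h)^je^{-i\omega h}$. For $w\in\R^H$, $M(w)=0$ implies $Q(w)=0$, and $Q(w)\ge c\|M(w)\|^2$. Moreover $\|E\alpha\|_{G^{-1}}\le C\|\alpha\|$ for all $\alpha\in\mathbb C^r$.
\end{lemma}

\begin{proof}
For fixed $j$ and $\theta$, the sum $\sum_{t=1}^N(t/N)^je^{i\theta t}$ equals $N/(j+1)+O(1)$ if $e^{i\theta}=1$. Otherwise it is $O(1)$, by summation by parts. So the Gram matrix of the $r$ sequences $(t/N)^je^{-i\omega t}$, on $1\le t\le N$ or on $0\le t<N$, is
\begin{equation}\label{eq:hilb}
N\diag_\omega(\mathcal H_{m_\omega})+O(1),\qquad
\mathcal H_m=\Big(\frac1{j+j'+1}\Big)_{0\le j,j'<m}\succ0 .
\end{equation}
Taylor's formula gives
\[
R_t(w;s_k)=-\sum_\omega e^{-i\omega t}\sum_{j<m_\omega}\frac{(-1)^j}{j!}\,M_{\omega,j}(w)\,P^{(j)}_{k,\omega}(t),
\]
which proves the first claim. Write this sequence as $\sum_{\omega,j}\alpha_{\omega,j}t^je^{-i\omega t}$. By \eqref{eq:hilb}, its mean square over $1\le t\le n_k$ is at least $c\sum n_k^{2j}|\alpha_{\omega,j}|^2\ge c\|\alpha\|^2$. For each $\omega$ some client has $\deg P_{k,\omega}=m_\omega-1$. For that client the derivatives $P^{(j)}_{k,\omega}$, $j<m_\omega$, are linearly independent, so $\sum_j|\alpha_{\omega,j}|^2\ge c\sum_j|M_{\omega,j}(w)|^2$. This proves the second claim.

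Apply the second claim to $w=\tau v$ and let $\tau\to\infty$. This gives $\|E^*v\|^2\le Cv^\top Dv\le C\|v\|_G^2$ for real $v$. Splitting into real and imaginary parts extends the bound to complex $v$. The last claim is its dual.
\end{proof}

Let $\bar w\in\R^H$ be the truncation of $w^\infty$. Summing the next lemma over $h$ proves Theorem~\ref{thm:bias}.

\begin{lemma}[Best Linear Filter]\label{lem:oracle}
For $H\ge H_0$:
\begin{enumerate}
\item[(a)] $L_h(w_H)=L_{\infty,h}+A_h/H+O(H^{-2})$ and $Q(w_H)=O(H^{-2})$;
\item[(b)] $\|w_H-w^\infty\|^2\le C/H$ and $\|w_H-w^\infty\|_1\le C$;
\item[(c)] $w_H=\bar w+E\alpha+y$ for some $\alpha,y$ with $\|\alpha\|+\|y\|\le C/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1. The matrix $\Gamma=E^*T^{-1}E$.} Let $\Lambda$ be diagonal with entry $f(\omega)$ at $(\omega,j)$, and let $\gamma(d)=O(\rho^{|d|})$ be the Fourier coefficients of $f$. An entry of $TE$ has the form $\sum_{l'=0}^{H-1}\gamma(l-l')(l'/H)^je^{-i\omega l'}$. Replace $(l'/H)^j$ by $(l/H)^j$, and then extend the sum to $\mathbb Z$. This shows that $TE=E\Lambda+Z$, where row $l$ of $Z$ is $O(1/H+\rho^l+\rho^{H-l})$. The columns of $Z$ thus have bounded $\ell_1$ norm, and
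\begin{equation}\label{eq:TE}
T^{-1}E=(E-T^{-1}Z)\Lambda^{-1}.
\end{equation}
Using \eqref{eq:TE} twice,
\[
\Gamma=E^*E\Lambda^{-1}-\Lambda^{-1}(E^*Z-Z^*T^{-1}Z)\Lambda^{-1}=E^*E\Lambda^{-1}+O(1).
\]
By \eqref{eq:hilb}, $\Gamma$ is invertible for $H\ge H_0$, and
\[
\Gamma^{-1}=H^{-1}\diag_\omega\big(f(\omega)\mathcal H_{m_\omega}^{-1}\big)+O(H^{-2}).
\]
The entry $(\mathcal H_m^{-1})_{00}$ is the sum of the squared values at $0$ of the first $m$ orthonormal Legendre polynomials on $[0,1]$. It equals $\sum_{j<m}(2j+1)=m^2$.

Put $b_{\omega,j}=-H^{-j}M_{\omega,j}(\bar w)$. Then $b_{\omega,0}=e^{-i\omega h}a(e^{i\omega})+O(\rho^H)$, and $b_{\omega,j}=O(1/H)$ for $j\ge1$. Since $|a|^2f=q_h$,
\begin{equation}\label{eq:b}
b^*\Gamma^{-1}b=A_h/H+O(H^{-2}).
\end{equation}
For $w=\bar w+v$ with $v\in\R^H$ we have
\[
H^{-j}M_{\omega,j}(w)=(E^*v-b)_{\omega,j},\qquad
\int|w-w^\infty|^2f=\|v\|_T^2+O\big(\rho^H(1+\|v\|)\big).
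\]

\textbf{2. Upper bound.} The unique minimizer of $\|v\|_T^2$ over complex $v$ with $E^*v=b$ is $v^0=T^{-1}E\Gamma^{-1}b$, and the minimum is $b^*\Gamma^{-1}b$. The signals are real, so $\Omega=-\Omega$ and $m_{-\omega}=m_\omega$. The constraint set is therefore closed under conjugation, and $v^0$ is real. Let $w^0=\bar w+v^0$. Lemma~\ref{lem:signal} gives $Q(w^0)=0$, so
\begin{equation}\label{eq:up}
L_h(w_H)\le L_h(w^0)=L_{\infty,h}+b^*\Gamma^{-1}b+O(\rho^H).
\end{equation}
With \eqref{eq:pyth} this gives the first bound in (b). Cauchy--Schwarz on the first $H$ coordinates gives the second.

\textbf{3. Lower bound.} Let $v=w_H-\bar w$ and $Q=Q(w_H)$. By Lemma~\ref{lem:signal}, $\|E^*v-b\|\le C\sqrt Q$. Hence
\[
\|v\|_T^2\ge(E^*v)^*\Gamma^{-1}(E^*v)\ge b^*\Gamma^{-1}b-C\sqrt Q/H ,
\]
and \eqref{eq:pyth} yields
\[
L_h(w_H)\ge L_{\infty,h}+b^*\Gamma^{-1}b+Q-C\sqrt Q/H-C\rho^H .
\]
Comparison with \eqref{eq:up} gives $Q=O(H^{-2})$. Now (a) follows from \eqref{eq:b}.

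\textbf{4. Structure.} Steps 2 and 3 give $\|w^0-w_H\|_G^2=L_h(w^0)-L_h(w_H)=O(H^{-2})$. By \eqref{eq:TE}, $v^0=E\alpha-T^{-1}Z\alpha$ with $\alpha=\Lambda^{-1}\Gamma^{-1}b=O(1/H)$. Since $G\succeq T$, this proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nosat}]
Drop the index $k$. By monotonicity we may assume $H\ge p$. Write any predictor as $\sum_i\phi_ix_{t+1-i}+\mathsf m(X_t)$. By \eqref{eq:sdg}, its loss is $\sigma_k^2$ plus the average over $t$ of $\E(\mathsf m(X_t)-d_{t+1})^2$.

The vectors $X_t$ and $X_{t+1}$ are Gaussian with the same covariance $T(f_k)\succeq cI$. Their means differ by $O(\sqrt H)$ in norm, because $s$ has bounded increments. So the minimum of their densities has integral at least $ce^{-CH}$. Since $(y-d)^2+(y-d')^2\ge(d-d')^2/2$, the terms for $t$ and $t+1$ add up to at least $ce^{-CH}(d_{t+2}-d_{t+1})^2$. The increments of $d$ form a nonzero trigonometric sum, whose mean square is at least $c$ by \eqref{eq:hilb}.
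\end{proof}

\subsection*{Appendix B: Approximation Loss}

Fix $H\in[H_0,H_{\max}]$ and let $p_n=3\log n$. Each random bound below fails with probability $O(n^{-3})$. A union bound then makes all of them hold w.h.p.\ for all $H$ and $h$. We repeatedly use Markov's inequality in the form $\mathbb P(|Y|>3\|Y\|_{L^{p_n}})\le n^{-3}$, together with the following standard facts.

\begin{enumerate}
\item[(G1)] If the entries of a vector $Y$ are polynomials of degree at most two in jointly Gaussian variables, then $(\E\|Y\|^{p'})^{1/p'}\le p'(\E\|Y\|^2)^{1/2}$ for $p'\ge2$. This is hypercontractivity \cite[Ch.~5]{janson} combined with Minkowski's inequality. Hence $\|Y\|\le C\log n\,(\E\|Y\|^2)^{1/2}$ with probability at least $1-n^{-3}$.
\item[(G2)] A locally Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\|\Phi-\E\Phi\|_{L^{p'}}\le C\sqrt{p'}\,(\E\|\nabla\Phi\|^{p'})^{1/p'}$ for $p'\ge2$ \cite{pisier}.
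\item[(G3)] If $y\sim N(0,\Sigma)$ and $M$ is symmetric, then $|y^\top My-\E y^\top My|\le C\|\Sigma\|(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ \cite{rv}.
\item[(G4)] By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $2n$ is, in modulus, at most twice its maximum on a uniform grid of $O(n)$ points. Let $y$ be centered, stationary and Gaussian with bounded spectral density, let $\mathcal I$ be an interval of length at most $2n$, and put $N_{\mathcal I}(y)=\sup_\theta|\sum_{t\in\mathcal I}y_te^{it\theta}|$. Each grid value is Gaussian with variance $O(|\mathcal I|)$, so $\|N_{\mathcal I}(y)\|_{L^{p_n}}\le C\sqrt{|\mathcal I|\log n}$.
\end{enumerate}

We also need two variance bounds. Let $y_k=v*u_k$ and $y'_k=v'*u_k$ for summable real filters $v,v'$, and let $\nu_{k,t}$ be deterministic. Then
\begin{equation}\label{eq:var}
\Var\av{yy'}\le\frac Cn\|v\|^2\|v'\|_1^2,\qquad
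\Var\av{\nu y'}\le\frac Cn\av{\nu^2}\|v'\|_1^2 .
\end{equation}
To see this, take one client, and let $\Sigma,\Sigma',\Sigma''$ be the two covariance matrices and the cross-covariance matrix of $y,y'$ on $[1,n_k]$. Then $\|\Sigma'\|\le C\|v'\|_1^2$, which gives the second bound. Also $\tr\Sigma\le Cn\|v\|^2$ and $\Sigma''\Sigma''^\top\preceq\|\Sigma'\|\Sigma$. By Isserlis' formula, $\Var\sum_ty_ty_t'=\tr(\Sigma\Sigma')+\tr(\Sigma''\Sigma'')\le2\|\Sigma'\|\tr\Sigma$, which gives the first.

Let $\hat G=\av{XX^\top}$ and $g=\av{X\,R(w_H;x)}$. The normal equations give $\E g=0$ and $\hat G(\hat w_H-w_H)=g$, where $\hat w_H$ is column $h$ of $\hat W_H$.

\begin{lemma}[Gram Matrix]\label{lem:gram}
With probability $1-O(n^{-3})$, $\|G^{-1/2}(\hat G-G)G^{-1/2}\|\le C\varepsilon_H$.
\end{lemma}

\begin{proof}
We have $\hat G-G=(\av{UU^\top}-T)+\av{VU^\top+UV^\top}$. We treat one client at a time.

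\textbf{1. Noise term.} As in \cite{xiaowu}, we bound a Toeplitz matrix by its symbol. Set $u_t$ to zero outside $\mathcal I=[2-H,n_k]$, and sum $U_tU_t^\top$ over all $t\in\mathbb Z$. The result is the Toeplitz matrix with entries $\hat\gamma_d=\sum_tu_tu_{t+d}$.

The added terms with $t\le0$ involve only $u$ on $\mathcal I_-=[2-H,0]$. Those with $t>n_k$ involve only $u$ on $\mathcal I_+=[n_k-H+2,n_k]$. By Parseval's identity their sum has norm at most $N_{\mathcal I_-}(u)^2+N_{\mathcal I_+}(u)^2$, which is $O(H\log n)$ by (G4). The mean of the Toeplitz matrix is within $O(H)$ of $n_kT(f_k)$ in norm, since $\E\hat\gamma_d=(n_k+H-1-|d|)\gamma_k(d)$ and the autocovariances $\gamma_k$ are summable.

The centered Toeplitz matrix has norm at most $\sup_\theta|\sum_{|d|<H}(\hat\gamma_d-\E\hat\gamma_d)\cos d\theta|$. For each $\theta$ this sum is a centered quadratic form in $u$ whose matrix has norm at most $2H$ and squared Frobenius norm $O(nH)$. By (G3) on the grid of (G4), the supremum is $O(\sqrt{nH\log n}+H\log n)$. Thus $\|\av{UU^\top}-T\|\le C\varepsilon_H$, which suffices because $G\succeq cI$.

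\textbf{2. Cross term.} For every $v\in\R^H$, the sequence $(v^\top V_t)_{1\le t\le n_k}$ lies in one fixed real space of dimension at most $r$. Let $(o_i)$ be an orthonormal basis of this space. The at most $rH$ Gaussian variables $\sum_to_{i,t}u_{t-l}$ have bounded variance, so all are $O(\sqrt{\log n})$. By Cauchy--Schwarz, for all $v$,
\[
\Big|\sum_t(v^\top V_t)(v^\top U_t)\Big|
\le C\Big(\sum_t(v^\top V_t)^2\Big)^{1/2}\|v\|\sqrt{H\log n}
\le C\sqrt{nH\log n}\,\|v\|_G^2 .
\]
Dividing by $n_k$ completes the proof.
\end{proof}

\begin{lemma}[Score]\label{lem:score}
We have $\Cov g\preceq CG/n$. With probability $1-O(n^{-3})$,
\[
\|g\|_{G^{-1}}=\sqrt{B_hH/n}+O(\log n/\sqrt n).
\]
\end{lemma}

\begin{proof}
\textbf{1. Removing the signal.} Write $R(w_H;x)=e+e'+\nu$, where
\[
e=R(w^\infty;u),\qquad e'=(w^\infty-w_H)*u,\qquad \nu=R(w_H;s).
\]
Let $\xi=\av{Ue}$. By \eqref{eq:orth}, $\E\xi=0$. Since also $\E g=0$, we get $g=\xi+g_1+g_2+g_3$ with
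\[
g_1=\av{Ue'}-\E\av{Ue'},\qquad g_2=\av{U\nu},\qquad g_3=\av{V(e+e')}.
\]
By \eqref{eq:var} and Lemma~\ref{lem:oracle}(a,b), every coordinate of $g_1$ and $g_2$ has variance $O(1/(nH))$. So $\E\|g_1\|^2+\E\|g_2\|^2\le C/n$. The same bounds give $\Cov\xi\preceq CI/n$ and $\Cov g_3\preceq CD/n$. This proves $\Cov g\preceq CG/n$, and also $\E\|g_3\|_{G^{-1}}^2\le C\tr(G^{-1}D)/n\le Cr/n$.

The matrix $T^{-1}-G^{-1}$ is positive semidefinite, with bounded norm and rank at most $r$. Hence $\E\|\xi\|^2_{T^{-1}-G^{-1}}\le C/n$. Applying (G1) to these four remainders,
\begin{equation}\label{eq:red}
\|g\|_{G^{-1}}=\Phi+O(\log n/\sqrt n),\qquad\Phi:=\|\xi\|_{T^{-1}} .
\end{equation}

\textbf{2. Second moment.} Let $\gamma^e_k$ be the autocovariance of $e_k$, and let $\chi_k(j)=\E e_{k,t}u_{k,t-j}$. Both decay geometrically. By Isserlis' formula,
\[
\E\xi_l\xi_{l'}=\sum_k\frac{\pi_k^2}{n_k}\sum_{|d|<n_k}\Big(1-\frac{|d|}{n_k}\Big)
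\big[\gamma_k(d-l+l')\gamma_k^e(d)+\chi_k(l-d)\chi_k(l'+d)\big].
\]
After enlarging $\rho$, the inner sum is $T(|a|^2f_k^2)_{ll'}+O(\rho^{|l-l'|}/n+\rho^{l+l'})$. These errors have absolute sum $O(1)$ over $0\le l,l'<H$.

Write $|a|^2f_k^2=f\zeta_k$ with $\zeta_k=q_h(f_k/f)^2$, an analytic function. The $(l,l')$ entry of $T(f\zeta_k)-T\,T(\zeta_k)$ is bounded by $C\sum_{j\notin[0,H)}\rho^{|l-j|+|j-l'|}$, so these entries also have absolute sum $O(1)$. The entries of $T^{-1}$ are bounded. Therefore
\[
\E\Phi^2=\tr(T^{-1}\Cov\xi)=\sum_k\frac{\pi_k^2}{n_k}\big(\tr T(\zeta_k)+O(1)\big)=\frac{B_hH+O(1)}n .
\]

\textbf{3. Concentration.} Collect $u_k$ on $[2-H,n_k]$ and $e_k$ on $[1,n_k]$, for all $k$, in one Gaussian vector. Its covariance has bounded norm, so it is the image of a standard Gaussian vector under a linear map of bounded norm. The vector $\xi$ is bilinear in $(u,e)$, and each client's term consists of $H$ entries of a cross-correlation. By Parseval's identity, the derivative of $\xi$ in a direction $(\dot u,\dot e)$ has norm at most
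\[
\frac Cn\sum_k\big(N_{[1,n_k]}(e_k)\,\|\dot u_k\|+N_{[2-H,n_k]}(u_k)\,\|\dot e_k\|\big).
\]
By (G4), $\|\nabla\Phi\|$ has $L^{p_n}$ norm $O(\sqrt{\log n/n})$. Then (G2) gives $\|\Phi-\E\Phi\|_{L^{p_n}}\le C\log n/\sqrt n$. Moreover $|\E\Phi-(\E\Phi^2)^{1/2}|\le\|\Phi-\E\Phi\|_{L^2}$. Markov's inequality, Step 2 and \eqref{eq:red} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By Lemma~\ref{lem:gram}, $\hat G$ is invertible, and both
\begin{equation}\label{eq:two}
L_h(\hat w_H)-L_h(w_H)=\|\hat G^{-1}g\|_G^2
\quad\text{and}\quad
\hat L_h(w_H)-\hat L_h(\hat w_H)=g^\top\hat G^{-1}g
\end{equation}
equal $(1+O(\varepsilon_H))\|g\|_{G^{-1}}^2$. By Lemma~\ref{lem:score}, $n\|g\|_{G^{-1}}^2=B_hH+O(\sqrt H\log n+\log^2n)$. Sum over $h$.
\end{proof}

\subsection*{Appendix C: Horizon Selection}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
In the notation of Lemma~\ref{lem:score},
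\[
\hat L_h(w_H)-\av{e^2}=\av{e'(2e+e')}+2\av{\nu(e+e')}+Q(w_H).
\]
The mean of this quantity is $L_h(w_H)-L_{\infty,h}$. Its variance is $O(1/(nH))$ by \eqref{eq:var} and Lemma~\ref{lem:oracle}. By (G1) it lies within $C\log n/\sqrt{nH}=C\varepsilon_H/H$ of its mean.

Let $\hat L_\infty$ be the sum of $\av{e^2}$ over $h$, which does not depend on $H$. Use the second identity in \eqref{eq:two}, and bound the errors as in Theorem~\ref{thm:main}(i). W.h.p., for all $H_0\le H\le H_{\max}$,
\[
\hat L(H)=\hat L_\infty+\frac AH-\frac{BH}n+O\big((H^{-1}+\varepsilon_H)F(H)\big).
\]
Taking $H=H_1$ and $H=2H_1$ gives $\hat b=(B/n)(1+O(\eta'))$ with $\eta'=n^{-1/5}\log n$. So for $H_0\le H\le H_1$,
\[
\hat L(H)+2\hat bH=\hat L_\infty+F(H)\big(1+O(H^{-1}+\eta')\big).
\]
For $H<H_0$ the criterion is at least $\hat L(H_0)\ge\hat L_\infty+c$, provided $H_0$ is large enough. As in Theorem~\ref{thm:main}(ii), comparison with $\lceil H^\circ\rceil$ first gives $\hat H\asymp\sqrt n$ and then $F(\hat H)=F(H^\circ)(1+O(\eta'))$. Theorem~\ref{thm:main}(i) holds for all horizons at once, so it applies at $\hat H$.
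\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Put $G_\lambda=G+\lambda\Pi$, $\hat G_\lambda=\hat G+\lambda\Pi$ and $\delta=G_\lambda^{-1}g$. Column $h$ of $\tilde W_H$ satisfies
\[
\tilde w_H-w_H=\hat G_\lambda^{-1}(g-\lambda\Pi w_H)
=\delta+\hat G_\lambda^{-1}(G-\hat G)\delta-\lambda\hat G_\lambda^{-1}\Pi w_H .
\]
By Lemma~\ref{lem:gram}, $\hat G_\lambda\succeq G/2$, so $\|\hat G_\lambda^{-1}v\|_G\le2\|v\|_{G^{-1}}$ for all $v$. Using that lemma again,
\begin{equation}\label{eq:ridge}
\|\tilde w_H-w_H\|_G\le C\|\delta\|_G+2\lambda\|\Pi w_H\|_{G^{-1}} .
\end{equation}

\textbf{1. Variance.} The eigenvalues of $G_\lambda^{-1}G$ lie in $(0,1]$. The subspace $\{v:\Pi v=v,\ Dv=0\}$ has codimension at most $\ell+r$, and on it $\|v\|_G^2\le(C/\lambda)\|v\|^2_{G_\lambda}$. By the min--max principle, at most $\ell+r$ eigenvalues exceed $C/\lambda$. Lemma~\ref{lem:score} now gives
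\[
\E\|\delta\|_G^2\le\frac Cn\tr\big((G_\lambda^{-1}G)^2\big)\le\frac Cn\Big(\ell+\frac H{\lambda^2}\Big).
\]

\textbf{2. Shrinkage bias.} By Lemma~\ref{lem:oracle}(c),
\[
\Pi w_H=\Pi\bar w+E\alpha-(I-\Pi)E\alpha+\Pi y .
\]
The first, third and fourth terms have Euclidean norms $O(\rho^\ell)=O(1/n)$, $O(\sqrt\ell/H)$ and $O(1/H)$. The second has $G^{-1}$-norm $O(1/H)$ by Lemma~\ref{lem:signal}. Hence $\|\Pi w_H\|_{G^{-1}}\le C\sqrt\ell/H$.

\textbf{3. Conclusion.} By \eqref{eq:ridge}, (G1) and the choice of $\lambda$,
\[
0\le L_h(\tilde w_H)-L_h(w_H)\le C\log^2n\,\Big(\frac\ell n+\frac H{n\lambda^2}+\frac{\lambda^2}{H^2}\Big)\le\frac{C\log^2n}{\sqrt{nH}},
\]
where the last step uses $H\le n/\log^4n$. Add Lemma~\ref{lem:oracle}(a) and sum over $h$.
\end{proof}

\begin{remark}[Future Time Stamps]\label{rem:future}
Theorems~\ref{thm:main}(i) and~\ref{thm:ridge} remain true if the test windows, still with fresh noise and client weights $\pi_k$, are placed at any times $1\le t\le Cn$. Indeed, \eqref{eq:hilb} gives $R_t(w;s_k)^2\le CQ(w)$ at such times, so the loss changes by $O(Q(w))$. Also $Q(w)\le2Q(w_H)+2\|w-w_H\|_D^2$. For $\tilde w_H$ this is within the stated error, since $D\preceq G$. For $\hat w_H$, Lemma~\ref{lem:score} gives $\E\|G^{-1}g\|_D^2\le Cr/n$, and Lemma~\ref{lem:gram} gives $\|\hat G^{-1}g-G^{-1}g\|_G\le C\varepsilon_H\|g\|_{G^{-1}}$. With (G1), $\|\hat w_H-w_H\|_D^2=O(\varepsilon_H^2F(H))$.
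\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The signal repeats $1,1,-1,-1$. For even $n$, the average product of two signal values at distance $d$ is $\cos(\pi d/2)$. The $\lfloor H/2\rfloor$ inputs at even distance from the target each carry $\pm s_{t+1}$ plus unit noise. The remaining inputs are orthogonal to these and to the target. Hence
\[
\Llin(H)=1+\frac1{1+\lfloor H/2\rfloor},\qquad w_{2j+1}=(w_{2j},0).
\]
For fixed $H$, the matrix $G$ does not depend on $n$, $\hat G\to G$ in probability, and $g=O_P(n^{-1/2})$. So $L(2j-1)-L(2j)\to1/j-1/(j+1)>0$ in probability.

Let $g$ be the score at horizon $2j+1$. Its first $2j$ coordinates form the score at horizon $2j$. By \eqref{eq:two} and block inversion of $G$,
\[
n\big(L(2j+1)-L(2j)\big)=(\sqrt n\,v^\top g)^2+o_P(1)
\]
for a fixed vector $v$ whose last coordinate $v_{2j}$ is nonzero. Grouped in blocks of four time steps, $\sqrt n\,v^\top g$ is a normalized sum of centered, stationary, finitely dependent variables, up to a negligible remainder. It is therefore asymptotically normal. Its variance is at least $v_{2j}^2$, because the monomials $\epsilon_{t+1}\epsilon_{t-2j}$ are orthogonal to one another and to all other terms. Thus $\mathbb P(L(2j+1)>L(2j))\to1$.
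\end{proof}

\end{document}
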